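\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm\underline{#1}}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\fg}{\mathfrak g}
\newcommand{\tG}{\widetilde G}
\newcommand{\tGam}{\widetilde\Gamma}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Closed Forms for Morphic Sequences via Nilmanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
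\maketitle

\begin{abstract}
We determine which recurrent morphic words have a closed form built from real constants, addition, multiplication, and the floor function. They are those that code the position of $n\alpha \bmod 1$ by intervals, possibly depending on a residue class of $n$, where $\alpha$ is a quadratic irrational and the endpoints lie in $\Q(\alpha)$. We also prove that a morphic word with a closed form, recurrent or not, either is eventually periodic or has an algebraic unit greater than $1$ as its growth rate. It follows that Gutkovskiy's sequence, Hofstadter's $H$-sequence, and the Tribonacci word have no closed form.\\

\noindent Key words: closed form, generalized polynomial, bracket word, morphic word, Gutkovskiy's sequence, Hofstadter sequence, nilmanifold, subword complexity, linear recurrence.
\end{abstract}

\section{Introduction}

When a recurrence has been solved with an automaton, one would like to know whether the automaton was really needed, or whether a formula would have done as well. Guessing and verifying can find a formula that exists, but cannot show that there is none. This paper gives a way to show it.

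Consider the three nested recurrences
$$G(n)=n-G(G(n-1)),\qquad H(n)=n-H(H(H(n-1))),\qquad g_n=n-g_{\lfloor g_{n-1}/2\rfloor},$$
each with value $0$ at $n=0$. The first two, \seqnum{A005206} and \seqnum{A005374} in the OEIS, are due to Hofstadter \cite{Hof}. The third, \seqnum{A286389}, is due to Gutkovskiy. Table~\ref{tab1} shows how they begin. In each case the first differences form a morphic word.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|cccccccccccc}
$n$ &0&1&2&3&4&5&6&7&8&9&10&11\\ \hline
$G(n)$&0&1&1&2&3&3&4&4&5&6&6&7\\
$H(n)$&0&1&1&2&3&4&4&5&5&6&7&7\\
$g_n$ &0&1&2&2&3&4&4&5&6&7&8&8
\end{tabular}
\end{center}
\caption{Initial terms of three nested recurrences.}
\label{tab1}
\end{table}

It is classical that $G(n)=\lfloor (n+1)(\sqrt5-1)/2\rfloor$. Dekking \cite{Dek} pointed to Gutkovskiy's sequence as a candidate for a similar expression. Shallit \cite{Sha} proved Irvine's conjecture that $g_n$ is the running sum of the fixed point ${\bf k}=k_1k_2\cdots$ of $1\to110$, $0\to11$. He also showed that, with $\alpha=(\sqrt3-1)/2$,
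\begin{equation}
g_n=2\lfloor\alpha n\rfloor+1\qquad\text{or}\qquad g_n=2\lfloor \alpha n+\sqrt3/3\rfloor,
\label{cases}
\end{equation}
according as the last digit of $n$ is or is not $1$ in the \emph{$K$-numeration system}, which is based on $1,3,8,22,\ldots$. Can the reference to digits be removed? More generally, which morphic words have a formula?

A \emph{generalized polynomial} is a function of $n\in\N=\{0,1,\ldots\}$ built from $n$ and real constants by addition, multiplication, and the floor function, nested to any depth. We say that a real sequence \emph{has a closed form} if it is a generalized polynomial. A subset of $\N$ has a closed form if its indicator function does, and a word $\bw=w_0w_1\cdots$ over a finite alphabet has one if each set $\{n:w_n=b\}$ does. Such words are the \emph{bracket words} of Adamczewski and Konieczny \cite{AK}. The class is large: it contains the characteristic words of the Fibonacci numbers and of the Tribonacci numbers \cite{BK18}.

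A word is \emph{morphic} if it equals $\pi(\sigma^\omega(a))$, where $\pi$ is a coding, $\sigma$ is a nonerasing morphism, and $\sigma(a)=av$ with $v$ nonempty. We assume that every letter occurs in $\sigma^\omega(a)$. The \emph{growth rate} of this presentation is the algebraic integer $\theta=\lim|\sigma^k(a)|^{1/k}$. A word is \emph{recurrent} if each of its factors occurs infinitely often.

Write $\T=\R/\Z$. A \emph{rotation word} is a word of the form
$$w_n=f(n\bmod q,\ n\alpha\bmod1),$$
where $q\ge1$, the number $\alpha$ is irrational, and each $f(r,\cdot)$ is locally constant on $\T$ outside a finite set of \emph{break points}. It is \emph{quadratic} if it can be written this way with $\alpha$ a quadratic irrational and all break points in $\Q(\alpha)$. Periodic words are included. Finally, a subset of $\N$ is \emph{negligible} if every interval of length $L$ contains $o(L)$ of its elements, uniformly as $L\to\infty$.

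We prove the following two theorems.

\begin{theorem}\label{main1}
\leavevmode
\begin{itemize}
\item[(a)] Every quadratic rotation word is morphic and has a closed form.
\item[(b)] Every morphic word with a closed form agrees with a quadratic rotation word outside a negligible set.
\item[(c)] A recurrent morphic word has a closed form if and only if it is a quadratic rotation word.
\end{itemize}
\end{theorem}

\begin{theorem}\label{main2}
If a morphic word has a closed form and is not eventually periodic, then the growth rate of each of its presentations is an algebraic unit greater than $1$.
\end{theorem}

The problem of classifying the morphic words given by generalized polynomials was raised by Byszewski and Konieczny \cite[Question 2]{BK20}. Their paper, completed by Konieczny \cite{Kon}, shows that a $k$-automatic word with a closed form is eventually periodic. This is the case of uniform morphisms in Theorem~\ref{main2}, and we do not assume it. Letouzey \cite{Let} showed that $H$ and its more deeply nested versions are not of the form $\lfloor \alpha n+\beta\rfloor$. Theorem~\ref{main1} excludes every closed form for them. The word $\bf k$ has growth rate $1+\sqrt3$, of norm $-2$, so Theorem~\ref{main2} does the same for Gutkovskiy's sequence.

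The Tribonacci numbers show that the negligible set in Theorem~\ref{main1}(b) can be infinite, and that the unit in Theorem~\ref{main2} need not be quadratic. We do not determine which negligible sets can occur for nonrecurrent words whose growth rate is a unit.

\section{From a closed form to a nilmanifold}\label{nil}

A \emph{nilsystem} is a space $X=\tG/\tGam$ with a map $x\mapsto\tau x$, where $\tG$ is a nilpotent Lie group, $\tGam$ is a discrete cocompact subgroup, and $\tau\in\tG$. The identity component $G$ of $\tG$ may be taken simply connected. We use the logarithm $G\to\fg$ as coordinates, so that multiplication in $G$ is polynomial. A set $S\subseteq X$ is \emph{semialgebraic} if, for each $x\in X$, the set $\{g\in G:gx\in S\}$ meets every ball in a semialgebraic set. For standard facts on lattices and rational subgroups of $G$, see \cite{CG}.

Let $\bw$ have a closed form. The theorem of Bergelson and Leibman \cite{BL}, in the version of \cite[Theorem 4.2]{AK}, gives a minimal nilsystem, a point $x$, and a partition of $X$ into semialgebraic sets $S_b$, such that
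\begin{equation}
w_n=b\iff \tau^nx\in S_b.
\label{BL}
\end{equation}
A minimal nilsystem is uniquely ergodic, and semialgebraic sets have boundaries of Haar measure zero. So every factor of $\bw$ has a frequency, uniformly over long intervals. We call a factor \emph{frequent} if its frequency is positive. A frequent factor occurs with bounded gaps. Let $\rho^+(n)$ be the number of frequent factors of length $n$.

Suppose $X$ has $q$ connected components. Then $\tau^q$ is minimal on the component of $x$, and the word of consecutive blocks $w_{qn}\cdots w_{qn+q-1}$ has a representation \eqref{BL} on that component. Thus, at the cost of passing to blocks, we may assume that $X$ is connected, that $x$ is the base point, and that $\tG$ is generated by $G$ and $\tau$. Then $X=G/\Gamma$ with $\Gamma=G\cap\tGam$, and $\tau^nx=g(n)\Gamma$ for a polynomial map $g:\Z\to G$ \cite[Lemma 3.4]{BK18}. In particular, if $E\subseteq\N$ has a closed form, then for each $r<q$ there is a semialgebraic $S\subseteq G/\Gamma$ with
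\begin{equation}
qn+r\in E\iff g(n)\Gamma\in S\qquad(n\in\N),
\label{prog}
\end{equation}
and $g(n)\Gamma$ is equidistributed.

We need two more known results.

\begin{lemma}[{Byszewski and Konieczny \cite[Theorem A$'$]{BK18}}]\label{ips}
Let $E\subseteq\N$ have a closed form. Suppose there are integers $n_j\ge1$ and $N_r\ge0$ such that $N_r+\sum_{j\in J}n_j\in E$ for all $r\geq 1$ and all $J\subseteq\{0,\ldots,r-1\}$. Then $E$ has positive density.
\end{lemma}

\begin{lemma}[Leibman \cite{Lei}]\label{leib}
Let $\Gamma$ be a lattice in a connected, simply connected nilpotent Lie group $G$, and let $g:\Z\to G$ be polynomial.
\begin{itemize}
\item[(a)] The sequence $g(n)\Gamma$ visits each neighborhood of $g(0)\Gamma$ with bounded gaps.
\item[(b)] It is equidistributed if and only if, for every nonzero continuous homomorphism $\eta:G\to\R$ with $\eta(\Gamma)\subseteq\Z$, the polynomial $\eta\circ g$ has an irrational coefficient other than its constant term.
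\end{itemize}
\end{lemma}

The next consequence is also essentially known; compare \cite{Fra} and \cite[\S11]{AK}.

\begin{lemma}\label{poly}
A set of density zero with a closed form cannot contain $U(i)$ for all large $i$, where $U$ is a nonconstant polynomial.
\end{lemma}

\begin{proof}
Suppose it does. Then $U$ has rational coefficients. Restrict $i$ to an arithmetic progression on which $U(i)\equiv r\pmod q$, and replace $U$ by $(U-r)/q$. Now $g(U(i))\Gamma$ stays in the set $S$ of \eqref{prog}, whose closure has measure zero. But the condition in Lemma~\ref{leib}(b) passes from $g$ to $g\circ U$, as we see by applying to all coefficients a suitable $\Q$-linear map $\R\to\Q$ that vanishes on $\Q$. So $g(U(i))\Gamma$ is equidistributed, a contradiction.
\end{proof}

\section{Subword complexity}

The first step is to show that a closed form with few frequent factors needs only one circle.

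\begin{theorem}\label{linear}
If $\bw$ has a closed form and $\liminf\rho^+(n)/n<\infty$, then $\bw$ agrees with a rotation word outside a negligible set.
\end{theorem}

\begin{proof}
The hypothesis passes to the word of $q$-blocks. The conclusion passes back, since $n\alpha=(qn+r)(\alpha/q)-r\alpha/q$. So we may assume that $X$ is connected, as in Section~\ref{nil}.

Let $F$ be the function equal to $b$ on $S_b$. Let $U_b$ be the set of points near which $F=b$ almost everywhere. These sets are open, disjoint, and semialgebraic, and their union has full measure. A translation preserves $F$ almost everywhere if and only if it preserves every $U_b$; we then say that it \emph{preserves $F$}. Call $x$ \emph{typical} if its forward orbit stays in $\bigcup U_b$. Almost every point is typical. The \emph{code} of a typical point lists the sets $U_b$ that it visits, and all prefixes of this code are frequent factors of $\bw$.

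\medskip\noindent\emph{Step 1: reduction to a torus.}
Put $G_1=G$ and $G_{j+1}=[\tG,G_j]$. These are closed connected normal subgroups, trivial for large $j$, and $G_j\cap\Gamma$ is a lattice in $G_j$. We show by downward induction that $G_2$ preserves $F$. Suppose that $G_{j+2}$ does, where $j\ge1$. After dividing by it, we may assume that $Z=G_{j+1}$ is central. Let $Z_0$ be the group of elements of $Z$ that preserve $F$. It is closed and contains $Z\cap\Gamma$. We must show that $Z_0=Z$.

We first claim that $[\tau,h]\in Z_0$ for all $h\in G_j$. Let $(h_t)$ be the one-parameter group with $h_1=h$, and put $z_t=\tau h_t\tau^{-1}h_t^{-1}$. Then $(z_t)$ is a one-parameter group in $Z$, and
$$\tau^ih_tx=z_{it}h_t\tau^ix.$$
Suppose $z_1\notin Z_0$. Let $v$ be the reciprocal of a positive integer, so that $z_v\notin Z_0$. There are letters $b\ne b'$, a nonempty open set $O\subseteq U_b$, and a neighborhood $V$ of $z_v$ in $G$, with $VO\subseteq U_{b'}$. By minimality there is $L_v$ such that every orbit visits $O$ in any $L_v$ consecutive steps. There is then $\varepsilon_v>0$ such that $z_{it}h_t\in V$ whenever $0<t\le\varepsilon_v$ and $v/t\le i<v/t+L_v$. So if $0<t\le\varepsilon_v$ and the points $x$, $h_tx$ are typical, their codes differ before time $v/t+L_v$.

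Fix $v$ and let $n$ be large. These two codes differ before time $n$ for every $t\in[2v/n,\varepsilon_1]$. Indeed, they differ before time $n/2+L_v$ if $t\le\varepsilon_v$, and before time $1/\varepsilon_v+L_1$ otherwise. Choose $x$ so that all the points $h_{2vi/n}x$ with $0\le i\le\varepsilon_1n/(2v)$ are typical. We get $\rho^+(n)\ge\varepsilon_1n/(2v)$ for all large $n$. As $v$ can be arbitrarily small, this contradicts the hypothesis and proves the claim.

For $\gamma\in G_j\cap\Gamma$, the map $g\mapsto[g,\gamma]Z_0$ is a continuous homomorphism $\tG\to Z/Z_0$. It is trivial on $\tGam$, and on $\tau$ by the claim. By minimality $\langle\tau\rangle\tGam$ is dense, so the map is trivial. Hence $\exp[\xi,\log\gamma]\in Z_0$ for all $\xi\in\fg$. The vectors $\log\gamma$ span the Lie algebra of $G_j$, so $[G,G_j]\subseteq Z_0$. Since $G$ and $\tau$ generate $\tG$, we get $Z_0=Z$.

Dividing by $G_2$, we may now assume that $X=\T^d$ and that the map is a minimal translation by a vector $\alpha$. Dividing again, we may assume that no nontrivial subtorus preserves $F$. The sets $U_b$ remain semialgebraic, since the quotient maps are linear in our coordinates. If $d\le1$, they are finite unions of intervals. The orbit in \eqref{BL} visits the boundaries of the $S_b$ at a negligible set of times, so in that case we are done.

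\medskip\noindent\emph{Step 2: the dimension is at most $1$.}
Suppose $d\ge2$. Lift everything to $\R^d$, and let $B$ be the complement of $\bigcup U_b$. Outside a set of dimension at most $d-2$, the set $B$ is locally an analytic hypersurface, which we call a \emph{wall}. The two sides of a wall lie in different sets $U_b$, by the definition of these sets.

If all tangent hyperplanes of walls were parallel to some vector $u\ne0$ and to each other, then almost every line in direction $u$ would miss $B$, and $\R u$ would preserve $F$. So there are wall points $b_1,b_2$ with nonparallel tangent hyperplanes. Let $W$ be the connected piece of wall in a small neighborhood of $b_1$. Choose a short compact analytic arc $I$ in the wall through $b_2$, and a small ball $D$ around $b_1-b_2$, such that for each $t\in D$ the arc $I+t$ lies in that neighborhood and crosses $W$ exactly once.

We claim that there is $c>0$ such that, for all large $n$ and almost all $t\in\R^d$, the typical points of $I+t$ have at least $cn$ different codes of length $n$.

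By unique ergodicity there is $c_0>0$ such that, for large $n$ and all $t$, at least $c_0n$ indices $i<n$ admit $t_i\in i\alpha+\Z^d$ with $t+t_i\in D$. As we move along $I+t$, the $i$th letter of the code changes exactly once, at the point where we cross $W-t_i$. For almost all $t$, typical points are dense in $I+t$. So it suffices to bound the number of indices that share a crossing point.

Put $\Delta=\Z\alpha+\Z^d$. For almost all $t$, the arc $I+t$ misses each of the countably many sets $(W-\delta)\cap(W-\delta')$, with $\delta,\delta'\in\Delta$, that has dimension at most $d-2$. The Zariski closure $\overline W$ of $W$ is irreducible of dimension $d-1$. Hence if $i$ and $j$ share a crossing point, then $t_i-t_j$ lies in the group $L$ of translations preserving $\overline W$. This group is algebraic, so it is a proper linear subspace.

Now $L\cap\Delta$ is generated by $L\cap\Z^d$ and at most one further vector $m\alpha+z$ with $m\ne0$. By minimality, that vector is not in the span of $L\cap\Z^d$, which is a proper rational subspace. Thus $L\cap\Delta$ is discrete. Since $t_i-t_j$ lies in the bounded set $D-D$, only boundedly many indices share a crossing point. This proves the claim.

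Finally, take a small vector $u$ and letters $b\ne b'$ such that $I+su\subseteq U_b$ and $I-su\subseteq U_{b'}$ for $0<s\le1$. Fix an integer $J$, and let $D_l$ be a tiny ball around $lu/J$ for $1\le l\le J$. For $1\le k<J$ choose $m_k\in\N$ with $m_k\alpha$ very close to $-(k+\frac12)u/J$ modulo $\Z^d$. At time $m_k$, an arc $I+t$ with $t\in D_l$ lies in $U_b$ if $l>k$, and in $U_{b'}$ if $l\le k$. So for large $n$, arcs from different balls have no code of length $n$ in common. The claim gives $\rho^+(n)\ge Jcn$ for all large $n$. As $J$ is arbitrary, this is a contradiction.
\end{proof}

\begin{remark}
The shearing in Step 1 is the mechanism used by Host, Kra, and Maass \cite{HKM}, who showed that a minimal subshift of linear complexity has no nilsystem factors other than rotations. Step 2 depends on the pieces being semialgebraic. The Tribonacci word codes a translation of $\T^2$ with fractal pieces and has complexity $2n+1$.
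\end{remark}

\section{Dilating a linear recurrence}

Theorem~\ref{linear} says nothing about sets of density zero, and we now develop the tool that handles them. An \emph{integer linear recurrence} is an integer sequence satisfying a monic linear recurrence with integer coefficients. It has \emph{dominant root} $\theta>1$ if it equals $P(i)\theta^i+O(\theta_1^i)$, for a nonzero polynomial $P$ and some $0<\theta_1<\theta$.

\begin{theorem}\label{dilate}
Let $E\subseteq\N$ have a closed form and contain all terms of an integer linear recurrence $U$ with dominant root $\theta>1$. Suppose $\theta$ is not a unit. Then there are an integer $e\ge1$ and an infinite set $\cM$ of positive integers, with bounded gaps, having the following property. For every $N$ there are arbitrarily large $T$ such that $E$ meets the interval $\bigl((m^e-\frac14)T,(m^e+\frac14)T\bigr)$ for all $m\in\cM$ with $m\le N$.
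\end{theorem}

\begin{proof}
We shall find elements of $E$ of size $(m^e+o(1))U(n)$. The sequence $U$ is eventually periodic modulo $q$. So by \eqref{prog}, after passing to an arithmetic progression of indices and replacing $U$ by $(U-r)/q$, we may assume that $E=\{n\in\N:g(n)\Gamma\in S\}$. Dropping finitely many terms, write
$$U(i)=\ell(M^iv).$$
Here $M$ is the nonsingular $d\times d$ integer companion matrix of the minimal recurrence, $v\in\Z^d$, and $\ell$ is an integer linear form. All eigenvalues of $M$ other than $\theta$ have modulus less than $\theta$.

\medskip\noindent\emph{Step 1: a nilmanifold on which matrices act.}
Let $\fg=\fg^{(0)}=\fg^{(1)}\supseteq\fg^{(2)}\supseteq\cdots$ be the lower central series of $\fg$, and let $k_0\ge1$ bound the degree of $\log g$. Let $P$ be the set of polynomial maps $x:\R^d\to G$ such that, for every $k$, the homogeneous part of degree $k$ of $\log x$ takes values in $\fg^{(\lceil k/k_0\rceil)}$. Under the pointwise bracket, these logarithms form a finite-dimensional nilpotent Lie algebra defined over $\Q$. So $P$ is a connected, simply connected nilpotent Lie group under pointwise multiplication. It contains $x_0=g\circ\ell$.

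The subgroup $\Lambda=\{x\in P:x(\Z^d)\subseteq\Gamma\}$ is a lattice, because $\log\Lambda$, like $\log\Gamma$, lies between two full lattices of rational vectors. For a matrix $B$, the map $x\mapsto x\circ B$ is an endomorphism of $P$. It maps $\Lambda$ into itself if $B$ has integer entries.

Let $\cA$ be the set of pairs $\psi=(B,\lambda)$, where $\lambda\in P$ and $B$ is an invertible matrix in the commutative algebra $\R[M]$. We call $B$ the \emph{linear part}. With the product $(B,\lambda)(B',\lambda')=(BB',(\lambda'\circ B)\lambda)$, this is a real linear algebraic group defined over $\Q$. It acts on $P$ by
$$\psi(x)=(x\circ B)\lambda.$$
An element is determined by its linear part and its value at one point. Call $\psi$ \emph{integral} if $B$ has integer entries and $\lambda\in\Lambda$. Products of integral elements are integral. If $\psi$ is integral, then
\begin{equation}
x\in(x_0\circ M^n)\Lambda\quad\Longrightarrow\quad \psi(x)(v)\,\Gamma=g(\ell(M^nBv))\,\Gamma.
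\label{eval}
\end{equation}

\medskip\noindent\emph{Step 2: the group of returns.}
Fix an idempotent ultrafilter on the positive integers. ``Most $n$'' means all $n$ in some member of the ultrafilter, and limits in this proof are taken along it. Idempotence says that a statement holds for most $n$ if and only if, for most $j$, it holds with $n=i+j$ for most $i$. Most $n$ are divisible by any given positive integer.

Choose $y\in P$ with $y\Lambda=\lim_n(x_0\circ M^n)\Lambda$, and an open ball $O$ around $y$ whose closure injects into $P/\Lambda$. For most $n$ there is a unique $y_n\in O\cap(x_0\circ M^n)\Lambda$, and $y_n\to y$. By continuity and idempotence, $(y\circ M^j)\Lambda\to y\Lambda$. So for most $j$ there is a unique integral $\varphi_j$ with linear part $M^j$ and $\varphi_j(y)\in O$, and we have $\varphi_j(y)\to y$. Uniqueness shows that, for most $j$ and then for most $i$,
\begin{equation}
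\varphi_j(y_i)=y_{i+j},\qquad \varphi_j\varphi_i=\varphi_{i+j}.
\label{add}
\end{equation}

By the descending chain condition, there is a smallest Zariski closed set $\cG\subseteq\cA$ that contains most $\varphi_j$. A regular function that is not identically zero on $\cG$ is nonzero at most $\varphi_j$. By \eqref{add} we have $\varphi_j\cG\subseteq\cG$ for most $j$, and hence $\cG\cG\subseteq\cG$. For $\psi\in\cG$ the decreasing chain $\psi^k\cG$ stabilizes, so $\psi\cG=\cG$. Thus $\cG$ is a group. Its rational points are Zariski dense, so it is the group of real points of an algebraic group over $\Q$.

Therefore
$$H=\{h\in P:(I,h)\in\cG\}$$
is a connected subgroup of $P$ with rational Lie algebra, and $H\cap\Lambda$ is a lattice in $H$. The elements $(I,h)$ form a normal subgroup of $\cG$. So $\cG$ permutes the cosets $xH$, in a way that depends only on linear parts.

\medskip\noindent\emph{Step 3: dilations in $\cG$.}
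Let $\mathbb K$ be the splitting field of the characteristic polynomial of $M$. Choose a prime $p$ dividing the norm of $\theta$. For $\chi\in\mathbb K^*$, let $\nu(\chi)$ be the exponent of $p$ in $N_{\mathbb K/\Q}(\chi)$. The homomorphism $\nu$ is Galois invariant, nonnegative on algebraic integers, and positive at $\theta$. It depends only on $|\chi|$, because $2\nu(\chi)=\nu(\chi\bar\chi)$. We use the homomorphisms
$$s_0(\chi)=|\chi|,\qquad s_m(\chi)=m^{\nu(\chi)}\quad(m\ge1).$$

Let $s$ be one of them, and let $\psi\in\cA$ have a power of $M$ as its linear part. In every algebraic representation of $\cA$, the eigenvalues of $\psi$ lie in the group generated by those of $M$, since the normal unipotent subgroup $\{(I,\lambda)\}$ acts trivially on composition factors. There is an element $\psi^{[s]}$ in the Zariski closure of $\langle\psi\rangle$ that acts, in every such representation, as the scalar $s(\chi)$ on the generalized $\chi$-eigenspace of $\psi$. Indeed, this closure contains the semisimple part of $\psi$, and the closure of the group generated by a diagonal matrix is defined by the multiplicative relations among its entries \cite[\S\S4, 8]{Bor}. The element $\psi^{[s]}$ is real because $s(\bar\chi)=s(\chi)$.

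Fix $j_1$ with $\varphi:=\varphi_{j_1}\in\cG$. We claim that
\begin{equation}
\varphi^{[s]}(y)\in yH.
\label{coset}
\end{equation}
Polynomials on $P$ that are invariant under right multiplication by $H$ separate the cosets $xH$, as one sees from a Mal'cev basis passing through $H$. They are spanned by generalized eigenfunctions of the operator $F\mapsto F\circ\varphi$. Let $F$ be one of these, with eigenvalue $\chi$. For most $j$, the elements $\varphi^{j/j_1}$ and $\varphi_j$ of $\cG$ have the same linear part, so
$$F(\varphi^{j/j_1}(y))=F(\varphi_j(y))\longrightarrow F(y).$$
But $F(\varphi^k(y))$ is $\chi^k$ times a polynomial in $k$. If $|\chi|\ne1$, its modulus tends to $0$ or $\infty$, so $F(y)=0$. If $|\chi|=1$, then $s(\chi)=1$. In both cases $F(\varphi^{[s]}(y))=s(\chi)F(y)=F(y)$. This proves \eqref{coset}.

Let $\iota\in\cA$ be the element that has linear part $M^{j_1}$ and fixes $y$. Put $\kappa_m=\iota^{[s_m]}$ for $m\ge0$. It fixes $y$ and has the same linear part as $\varphi^{[s_m]}$. By \eqref{coset},
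$$\varphi^{[s_m]}=(I,h(m))\,\kappa_m,\qquad\text{where } h(m)=y^{-1}\varphi^{[s_m]}(y)\in H.$$
In particular $\kappa_m\in\cG$. For $m\ge1$, let $D(m)$ be its linear part. On the generalized $\theta$-eigenspace of $M$, it is the scalar $m^e$, where $e=j_1\nu(\theta)\ge1$.

The eigenvalues of $F\mapsto F\circ\varphi$ on polynomials are products of eigenvalues of $M$, and so are algebraic integers. Since $\varphi$ is rational and $\nu$ is Galois invariant, the coordinates of $\varphi^{[s_m]}$ are polynomials in $m\ge1$ with rational coefficients. For $m=1$ we get the identity. So there is $N_0$ such that $\varphi^{[s_m]}$ is integral for all positive $m\equiv1\pmod{N_0}$. Also $h(m)$ is polynomial in $m\geq 1$, and $h(1)=1$.

Apply Lemma~\ref{leib}(a) to $k\mapsto h(1+N_0k)$ in $H/(H\cap\Lambda)$, and note that $(I,\gamma)\varphi^{[s_m]}=(I,h(m)\gamma)\kappa_m$. We obtain the following.
\begin{quote}
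$(*)$ For each neighborhood $\Omega$ of $1$ in $H$, there is an infinite set of integers $m\ge1$, with bounded gaps, such that $(I,h)\kappa_m$ is integral for some $h\in\Omega$.
\end{quote}

\medskip\noindent\emph{Step 4: dilations preserve signs.}
The set $S'=\{x\in O:x(v)\Gamma\in S\}$ is semialgebraic. So membership in $S'$ is determined by the signs of finitely many real polynomials on $P$. Let $R$ be one of them. The functions $\psi\mapsto R(\psi(x))$ on $\cG$, for $x\in P$, span a finite-dimensional space $V$. The group $\cG$ acts on it by $(\psi'\cdot Q)(\psi)=Q(\psi\psi')$. Fix a norm on $V$ and put $R_n(\psi)=R(\psi(y_n))$.

If $R_n=0$ for most $n$, put $Q=0$. Otherwise put $Q=\lim_nR_n/\|R_n\|\ne0$. For fixed $\psi\in\cG$, provided that either $Q=0$ or $Q(\psi)\ne0$, we have
\begin{equation}
\operatorname{sign}R(\psi(y_n))=\operatorname{sign}Q(\psi)\qquad\text{for most }n.
\label{sign}
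\end{equation}

We claim that $\kappa_m\cdot Q$ is a positive multiple of $Q$ for each $m\ge1$. Assume $Q\ne0$. By \eqref{add} we have $R_{i+j}=\varphi_j\cdot R_i$. Taking limits in $i$ and then in $j$ gives
\begin{equation}
Q=\lim_j\frac{\varphi_j\cdot Q}{\|\varphi_j\cdot Q\|}.
\label{rec}
\end{equation}
The space $V$ is a quotient of the corresponding space of functions on $\cA$, on which $\iota$ acts. Grouping the eigenvalues of $\iota$ by modulus gives $V=\bigoplus_{r>0}V_r$, where $\kappa_0$ acts on $V_r$ as $r$. Since $\nu(\chi)$ depends only on $|\chi|$, the element $\kappa_m$ acts on $V_r$ as a positive scalar. Write $Q=\sum Q_r$ accordingly.

Put $\varphi_j=\omega_j\kappa_0^{j/j_1}$, with $\omega_j\in\cG$. The linear part of $\omega_j$ is the $(j/j_1)$th power of a fixed matrix whose eigenvalues have modulus $1$, and $\omega_j(y)=\varphi_j(y)$ is bounded. So the coordinates of $\omega_j$ and $\omega_j^{-1}$, and their operator norms on $V$, are bounded by a polynomial in $j$. In the sum
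$$\varphi_j\cdot Q=\sum_r r^{j/j_1}\,\omega_j\cdot Q_r,$$
the term with the largest $r$ such that $Q_r\ne0$ therefore dominates. We may replace $Q$ by this $Q_r$ on the right side of \eqref{rec}.

Now $\varphi_j\cdot Q_r$ is an eigenvector of $\varphi_j\kappa_m\varphi_j^{-1}$, with a positive eigenvalue independent of $j$. This conjugate has linear part $D(m)$ and fixes $\varphi_j(y)$, so it tends to $\kappa_m$. The claim follows by taking the limit.

\medskip\noindent\emph{Step 5: conclusion.}
Choose $j$ such that $\varphi_j\in\cG$ and $Q(\varphi_j)\ne0$ for each of the finitely many nonzero $Q$. Choose $\Omega$ so small that $Q(\varphi_j(I,h))$ has the sign of $Q(\varphi_j)$, for all these $Q$ and all $h\in\Omega$. Let $\cM$ be the set given by $(*)$.

For $m\in\cM$ and the corresponding $h$, the element $\psi=\varphi_j(I,h)\kappa_m$ of $\cG$ is integral, with linear part $M^jD(m)$. By Step 4, each $Q$ has the same sign at $\psi$ as at $\varphi_j$. For most $n$ we have $\varphi_j(y_n)\in S'$, by \eqref{eval} and because $U(n+j)\in E$. So \eqref{sign} gives $\psi(y_n)\in S'$ for most $n$. By \eqref{eval} again, for most $n$ the positive integer
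$$\ell(M^{n+j}D(m)v)=(m^e+o(1))\,U(n+j)$$
lies in $E$. For any finite set of $m\in\cM$, this holds simultaneously for infinitely many $n$. Take $T=U(n+j)$.
\end{proof}

\begin{remark}
For $U(i)=k^i$, a result of this kind is the main theorem of Konieczny \cite{Kon}. The ideas of treating multiplication by $k$ as a dynamical system, and of taking ultrafilter limits of algebraic and semialgebraic sets, come from that paper. For positive results on recurrences whose roots are units, see \cite{BK18,BK23}.
\end{remark}

\section{Frequent factors of a morphic word}\label{freq}

Throughout this section $\bw=\pi(\sigma^\omega(a))$ is a morphic word with a closed form. The \emph{graph} of $\sigma$ has one edge $b\to c$ for each occurrence of $c$ in $\sigma(b)$. Call a letter $c$ \emph{branching} if it occurs at least twice in some $\sigma^k(c)$. The strongly connected component of a nonbranching letter is a simple cycle or a vertex without a loop. Hence $\theta>1$ if and only if there is a branching letter.

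We may replace $\sigma$ by a power without affecting either of our main theorems. In particular, we can arrange that the irreducible diagonal blocks of its incidence matrix are primitive or zero. Then $\theta$ is the only eigenvalue of modulus $\theta$, and for some $d\ge0$ we have
\begin{equation}
|\sigma^k(a)|\asymp\max_b|\sigma^k(b)|\asymp k^d\theta^k.
\label{growth}
\end{equation}

\begin{lemma}\label{branch}
If $c$ is branching, then $\pi(\sigma^k(c))$ is frequent for all $k$. If $\bw$ is recurrent, then all its factors are frequent.
\end{lemma}

\begin{proof}
The set of positions at which a given factor occurs has a closed form, so we can use Lemma~\ref{ips}. Write $\sigma^p(c)=sctct'$, and let $uc$ be a prefix of $\sigma^\omega(a)$. Put
$$n_j=|\sigma^{k+pj}(ct)|,\qquad N_r=|\sigma^{k+pr}(u)|+\sum_{j<r}|\sigma^{k+pj}(s)|.$$
Then $\sigma^k(c)$ occurs at position $N_r+\sum_{j\in J}n_j$ for each $J\subseteq\{0,\ldots,r-1\}$.

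If $\bw$ is recurrent, start with any prefix $u_0$. Let $u_{j+1}$ be a prefix that contains $u_j$ at some position $n_j>0$. Then $u_0$ occurs at every sum of the $n_j$ over a finite set of indices.
\end{proof}

\begin{lemma}\label{core}
If $\theta=1$, then $\rho^+$ is bounded. If $\theta>1$, there is a primitive morphic word $\bx$ whose factors are exactly the frequent factors of $\bw$. Moreover, there are $L_k\to\infty$ and an integer linear recurrence $(N_k)$ such that the prefix of $\bx$ of length $L_k$ occurs in $\bw$ at position $N_k$. In both cases $\rho^+(n)=O(n)$.
\end{lemma}

\begin{proof}
Suppose $\theta=1$. Among the letters that lie on a cycle and have unbounded iterates, take $c$ in a lowest component of the graph. Then $\sigma^p(c)=sct$ for some $p$, where $st$ is nonempty and has bounded iterates. The sequences $\sigma^{pk}(s)$ and $\sigma^{pk}(t)$ are eventually periodic in $k$, so $\bw$ contains arbitrarily high powers of some nonempty word $u$. Frequent factors occur with bounded gaps, so all of them are factors of $u^\omega$.

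Suppose $\theta>1$. After taking a power of $\sigma$, there is a letter $c$ with $\sigma(c)=sct$, where $c$ occurs in $t$. Put
$$\bx=\pi(c\,t\,\sigma(t)\,\sigma^2(t)\cdots).$$
This word is morphic, as we see by adding a letter $c'$ with image $c't$. The word $ct\sigma(t)\cdots\sigma^{k-1}(t)$ is a suffix of $\sigma^k(c)$. If $uc$ is a prefix of $\sigma^\omega(a)$, this suffix occurs at position $N_k=|\sigma^k(u)|+\sum_{j<k}|\sigma^j(s)|$, and $(N_k)$ is an integer linear recurrence.

By Lemma~\ref{branch} all factors of $\bx$ are frequent in $\bw$. Frequent factors occur with bounded gaps, so $\bx$ contains them all and is uniformly recurrent. Durand \cite{Dur} proved that a uniformly recurrent morphic word is primitive morphic, and such words have linear subword complexity \cite[\S10.4]{AS}.
\end{proof}

By Theorem~\ref{linear}, the word $\bw$ agrees with a rotation word outside a negligible set.

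\section{Proof of the classification}

We first put the rotation word in a convenient form. Write $Y=\Z/q\Z\times\T$ and $\zeta=(1,\alpha)$. The \emph{code} of $z\in Y$ is $(f(z+n\zeta))_{n\ge0}$. A \emph{jump} is a point of $Y$ at which the two one-sided limits of $f$ differ.

\begin{lemma}\label{rot}
Suppose $\bw$ agrees with a rotation word outside a negligible set, but with no periodic word. Then we may choose $q,\alpha,f$ so that $f$ has at least one jump, has no other break points, and satisfies the following.
\begin{itemize}
\item[(a)] If $L_k\to\infty$, and the first $L_k$ letters of the codes of $z_k$ and $z_k'$ differ in $o(L_k)$ places, then $z_k-z_k'\to0$.
\item[(b)] If every prefix of an infinite word $\bx$ is frequent in $\bw$, there is $z\in Y$ with $x_n=f(z+n\zeta)$ whenever $z+n\zeta$ is not a jump. If prefixes of $\bx$ of lengths $L_k\to\infty$ occur in $\bw$ at positions $N_k$, then $N_k\zeta\to z$.
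\end{itemize}
\end{lemma}

\begin{proof}
Make $f$ right-continuous; this changes finitely many letters. By hypothesis it has a jump, so its group of periods is finite. The quotient of $Y$ by this group is again the product of a finite cyclic group and a circle, and the image of $\zeta$ generates a dense subgroup. So we may assume that $f$ has no nonzero period.

Let $\delta(z)$ be the measure of $\{x:f(x+z)\ne f(x)\}$. This function is continuous and vanishes only at $0$. The sets in question are unions of boundedly many intervals. So the proportion of places in which the codes of $z$ and $z'$ differ tends to $\delta(z-z')$, uniformly in $z$ and $z'$. This gives (a).

In (b), the prefix of length $k$ of $\bx$ begins the code of some $z_k$. By (a) the sequence $(z_k)$ is Cauchy, and its limit $z$ has the first property. The factor of $\bw$ of length $L_k$ at position $N_k$ differs from the code of $N_k\zeta$ in $o(L_k)$ places, so (a) also gives the second.
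\end{proof}

We use the following theorem of Berth\'e, Holton, and Zamboni \cite[\S2]{BHZ}. A Sturmian word is primitive morphic if and only if its slope is a quadratic irrational and its intercept lies in the field generated by the slope.

\begin{proof}[Proof of Theorem~\ref{main1}]
(a) Every rotation word has a closed form. Indeed, residue classes have one, and the conditions that $n\alpha$ lie in $[e,e')$, or equal $e$, modulo $1$ have indicators
$$\lfloor n\alpha-e\rfloor-\lfloor n\alpha-e'\rfloor\qquad\text{and}\qquad1+\lfloor n\alpha-e\rfloor+\lfloor e-n\alpha\rfloor.$$
For a real quadratic field, Schaeffer, Shallit, and Zorcic \cite{SSZ} give an Ostrowski numeration system in which addition, and every function $\lfloor n\alpha+\beta\rfloor$ with $\alpha,\beta\ge0$ in the field, is recognized by a finite automaton. So a quadratic rotation word is automatic in that system. The valid representations form a regular language, in which numerical order is radix order. By the theorem of Rigo and Maes \cite{RM}, a word that is automatic in such a system is morphic.

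(b) Let $\bw$ be morphic with a closed form. By Section~\ref{freq} it agrees with a rotation word outside a negligible set. If that word can be taken periodic, we are done. Otherwise take $f$ as in Lemma~\ref{rot}. Part (a) of that lemma shows that $\rho^+$ is unbounded, so $\theta>1$. Take $\bx$ and $N_k$ from Lemma~\ref{core}, and let $z=(r_0,\beta)$ be the point given by Lemma~\ref{rot}(b). For all large $n$, the point $z+n\zeta$ is not a jump.

Let $(r,e)$ be a jump. Consider the arc $J=\{r\}\times[e,e+\{q\alpha\})$, whose endpoints are $(r,e)$ and $(r,e)+q\zeta$. We claim that for a suitable $L$ and all large $n$, the factor $x_{n-q}\cdots x_{n+L}$ determines whether $z+n\zeta\in J$. Suppose $n$ and $n'$ give the same factor. If $L$ is large, then $z+n\zeta$ and $z+n'\zeta$ are very close, by Lemma~\ref{rot}(a). If just one of them were in $J$, an endpoint of $J$ would separate them. Then $x_n\ne x_{n'}$ or $x_{n-q}\ne x_{n'-q}$, a contradiction.

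Fix a large $n_0\equiv r-r_0\pmod q$, and record whether $z+n\zeta\in J$ for $n=n_0,n_0+q,\ldots$. The result is a Sturmian word with slope $\{q\alpha\}$ and intercept in $\beta-e+\Z\alpha+\Z$. By the claim, it is the output of a finite-state transducer on $\bx$, so it is morphic \cite[\S7.9]{AS}. Being uniformly recurrent, it is primitive morphic \cite{Dur}. Hence $\alpha$ is quadratic and $\beta-e\in\Q(\alpha)$.

It remains to show that $\beta\in\Q(\alpha)$. Since $N_k\zeta\to z$, there are integers $M_k$ with $N_k\alpha-M_k\to\beta$. Take an integer polynomial that annihilates $(N_k)$ and vanishes at $1$. Applying it to $(M_k)$ gives integers tending to $0$, so $(M_k)$ eventually satisfies the same recurrence. Thus $N(t)=\sum N_kt^k$ and $M(t)=\sum M_kt^k$ lie in $\Q(t)$. By Abel's theorem,
$$\beta=\lim_{t\to1^-}(1-t)\bigl(\alpha N(t)-M(t)\bigr).$$
Comparing coefficients of $(1-t)^{-1}$ in the Laurent expansions at $1$ gives $\beta\in\Q\alpha+\Q$. So all break points lie in $\Q(\alpha)$.

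(c) One direction is (a). For the other, all prefixes of $\bw$ are frequent, by Lemma~\ref{branch}. If $\bw$ agrees with a periodic word outside a negligible set, then its prefixes are factors of that word, so $\bw$ is periodic. Otherwise apply Lemma~\ref{rot}(b) with $\bx=\bw$ and $N_k=0$, using the function $f$ from (b). We get $w_n=f(n\zeta)$ unless $n\zeta$ is a jump. Each jump is visited at most once, so redefining $f$ at its jumps gives equality for all $n$.
\end{proof}

\section{Proof that the growth rate is a unit}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $\bw=\pi(\sigma^\omega(a))$ have a closed form and not be eventually periodic.

\medskip\noindent\emph{Case 1: $\bw$ agrees with no periodic word outside a negligible set.}
As in the last proof, $\theta>1$ and Lemma~\ref{rot} applies with $\alpha$ quadratic. Take a letter $c$ in a lowest component of spectral radius $\theta$. After taking a power of $\sigma$ we have $\sigma(c)=sctct'$, and both $L_k=|\sigma^k(c)|$ and $U_k=|\sigma^k(ct)|$ are asymptotic to positive multiples of $\theta^k$.

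The word $\pi(\sigma^{k+1}(c))$ is frequent, by Lemma~\ref{branch}. So there is $z_k$, whose orbit avoids the jumps, such that the codes of $z_k$ and $z_k+U_k\zeta$ begin with the same $L_k$ letters. By Lemma~\ref{rot}(a), $U_k\zeta\to0$. Fix a jump $z^*$. For large $k$, the short arc between $z_k$ and $z_k+U_k\zeta$ contains none of the points $z^*-j\zeta$ with $0\le j<L_k$. These points are $O(1/L_k)$-dense in $Y$, because $q\alpha$ has bounded partial quotients. Hence there are integers $V_k$ with
$$U_k\alpha-V_k=O(\theta^{-k}).$$

Let $\alpha'$ be the conjugate of $\alpha$, and put $\xi_k=U_k\alpha'-V_k=U_k(\alpha'-\alpha)+o(1)$. The $\xi_k$ are nonzero elements of $\Z\alpha'+\Z$ of bounded norm. So they fall into finitely many classes modulo the units of $\Q(\alpha)$. By the pigeonhole principle, there is $l\ge1$ such that $\xi_{k+l}/\xi_k$ is a unit for infinitely many $k$. These ratios tend to $\theta^l$, and the units of a real quadratic field form a discrete subgroup of $\R^*$. So $\theta^l$ is a unit, and therefore so is $\theta$.

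\medskip\noindent\emph{Case 2: $\bw$ agrees with a word of period $q$ outside a negligible set.}
The set $E=\{n:w_n\ne w_{n+q}\}$ is infinite, has density zero, and has a closed form. Its characteristic word is morphic with the same growth rate. To see this, take as new letters the factors of $\sigma^\omega(a)$ of length $q+1$, and send $b_0\cdots b_q$ to the list of the first $|\sigma(b_0)|$ such factors of $\sigma(b_0\cdots b_q)$. So we may assume that $\bw$ is the characteristic word of $E$, and that $\sigma$ is normalized as in Section~\ref{freq}.

Call a letter $b$ \emph{live} if $1$ occurs in some $\pi(\sigma^k(b))$. The factor $1$ is not frequent, so no live letter is branching, by Lemma~\ref{branch}. A path ending at a live letter passes only through live letters, whose components are simple cycles or single vertices. Hence for some $C$,
\begin{equation}
\sigma^k(a)\text{ has }O(k^C)\text{ occurrences of live letters.}
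\label{live}
\end{equation}

Next we find a linear recurrence in $E$. We have $\sigma^\omega(a)=av\sigma(v)\sigma^2(v)\cdots$ and $E$ is infinite. So there are arbitrarily long paths from letters of $v$ to letters coded by $1$. Such a path meets a cycle. This gives a letter $c$, a prefix $uc$ of $\sigma^\omega(a)$ with $u$ nonempty, and factorizations $\sigma^p(c)=sct$ and $\sigma^r(c)=s'bt'$ with $p\ge1$ and $\pi(b)=1$. Then, for all $i$,
$$U(i)=|\sigma^{r+pi}(u)|+\sum_{j<i}|\sigma^{r+pj}(s)|+|s'|\in E.$$
This is an integer linear recurrence whose roots are among $1$ and the $p$th powers of the eigenvalues of $\sigma$. Since $u$ begins with $a$, we have $U(i)\ge|\sigma^{pi}(a)|$.

If $\theta=1$, all eigenvalues of $\sigma$ are $0$ or $1$. Then $U$ is eventually a nonconstant polynomial, contrary to Lemma~\ref{poly}. So $\theta>1$, and $U$ has dominant root $\theta^p$.

Suppose $\theta$ is not a unit, and let $N$ be large. Theorem~\ref{dilate} gives a large $T$ and at least $c_0N$ elements of $E$ below $2N^eT$, any two of which are more than $T/2$ apart. Here $c_0>0$ does not depend on $N$. Let $j$ be the largest integer with $\max_b|\sigma^j(b)|\le T/2$. By \eqref{growth} we have $|\sigma^{j+k}(a)|>2N^eT$ for some $k=O(\log N)$, where the constant does not depend on $T$.

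The prefix $\sigma^{j+k}(a)$ is divided into blocks $\sigma^j(b)$, one for each letter $b$ of $\sigma^k(a)$. Each block contains at most one of our elements, and contains none unless $b$ is live. Now \eqref{live} gives $c_0N=O((\log N)^C)$, which is false for large $N$.
\end{proof}

\begin{remark}
The use of Lemma~\ref{ips} to obtain \eqref{live} follows the treatment of $k$-automatic sets by Byszewski and Konieczny \cite{BK20}.
\end{remark}

\section{Gutkovskiy's sequence and some related sequences}

We return to the sequences of the introduction. For these we can also exclude formulas that are correct only for almost all $n$.

\begin{proposition}\label{almost}
If a primitive morphic word $\bx$ agrees on a set of density $1$ with a word $\bw$ that has a closed form, then $\bx$ has a closed form.
\end{proposition}

\begin{proof}
Every factor of $\bx$ has positive frequency, so the factors of $\bx$ are exactly the frequent factors of $\bw$. Hence Theorem~\ref{linear} applies to $\bw$. Either $\bx$ is periodic, or Lemma~\ref{rot}(b) shows that it is a rotation word. In both cases it has a closed form.
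\end{proof}

Let $A_n$ and $B_n$ be the positions of the $n$th $1$ and the $n$th $0$ in $\bf k$. These are \seqnum{A026367} and \seqnum{A026368}, and they satisfy $B_n=2A_n+n$; see \cite{Sha}.

\begin{corollary}
No generalized polynomial agrees with $g_n$, $A_n$, or $B_n$ on a set of density $1$.
\end{corollary}

\begin{proof}
The word $\bf k$ is primitive morphic. It is not eventually periodic, since the frequency of $1$ is $\sqrt3-1$, and its growth rate $1+\sqrt3$ is not a unit. By Theorem~\ref{main2} it has no closed form. We have $k_n=g_n-g_{n-1}$ by \cite{Sha}. Also $k_n=A_{2n+1}-A_{2n}-1$, since the images $110$ and $11$ both contain two $1$'s. So a formula as in the statement would give a generalized polynomial $h$ with $h(n)=k_n$ on a set of density $1$. The word $\lfloor h(n)\rfloor\bmod2$ would then contradict Proposition~\ref{almost}.
\end{proof}

The obstruction applies to the whole numeration system, and in particular to the digit test in \eqref{cases}.

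\begin{corollary}
A word that is automatic in the $K$-numeration system has a closed form if and only if it is eventually periodic.
\end{corollary}

\begin{proof}
The valid representations are the words over $\{0,1,2\}$ that avoid $22$ \cite{Sha}. Take an automaton for the word whose initial state $a$ has a loop on $0$, and whose states record whether the last digit was $2$. Let $\sigma$ send each state to the list of its successors under the permitted digits, in increasing order. This presents the word as a morphic word. The number $|\sigma^k(a)|$ counts the valid strings of length $k$, so the growth rate is $1+\sqrt3$. Apply Theorem~\ref{main2}. Conversely, every eventually periodic word has a closed form \cite[\S3]{AK}.
\end{proof}

Finally, define Hofstadter's functions by $F_k(0)=0$ and $F_k(n)=n-F_k^k(n-1)$, where the exponent denotes iteration. Thus $F_2=G$ and $F_3=H$.

\begin{corollary}
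The function $F_k$ has a closed form if and only if $k\le2$. For $k\ge3$, no generalized polynomial agrees with it on a set of density $1$. Likewise, no word with a closed form agrees with the Tribonacci word on a set of density $1$.
\end{corollary}

\begin{proof}
We have $F_1(n)=\lfloor(n+1)/2\rfloor$, and the formula for $F_2$ was given in the introduction. Let $k\ge3$. The first differences of $F_k$ form a coding of the fixed point of the primitive morphism given by $k\to k1$ and $i\to i+1$ for $1\le i<k$. The difference $1$ has frequency $\alpha_k$, the positive root of $x^k+x-1$; see \cite{Let}.

The number $1/\alpha_k$ is a unit strictly between $1$ and $(1+\sqrt5)/2$, so its degree is at least $3$. The letter frequencies of the Tribonacci word have degree $3$. But the letter frequencies of a quadratic rotation word lie in a quadratic field. Now apply Theorem~\ref{main1}(c) and Proposition~\ref{almost}.
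\end{proof}

\end{document}
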